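# The Range of the Gradient Descent Map: Surjectivity for Smooth Networks and a Maximum-Margin Law for ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Crăciun and Ghoshdastidar proved that, for almost all step-sizes, the gradient descent (GD) map of a neural network pulls null sets back to null sets. We ask the converse question: can training miss a set of positive measure?

For the usual differentiable architectures with a linear read-out and the squared loss, it misses nothing. Outside a finite set of step-sizes, the GD map is surjective for all labels, at any depth and width.

For wide two-layer classifiers whose activation has a corner, such as ReLU, it misses nearly everything. We find the exact asymptotics of the probability that a Gaussian network of width $n$ can be produced, from any initialization, by a given finite run of GD or SGD. This probability is $\exp(-(\frac18+o(1))\|f^*\|^2\log^2 n)$, where $f^*$ is the hard-margin kernel classifier of the data. Moreover, a random network conditioned only on being a possible output of one gradient step converges, after rescaling, to $f^*$.

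## 1 Introduction

Many almost-sure statements about training rest on one property of the map $G_\eta(\theta)=\theta-\eta\nabla L(\theta)$: if $A$ is null, then so is $G_\eta^{-1}(A)$. Crăciun and Ghoshdastidar (2025) established this *non-singularity* for networks with piecewise analytic activations and almost all step-sizes. Their theorem treats tanh and ReLU alike.

In ergodic theory, non-singularity often includes the reverse implication. For GD, this amounts to asking whether almost every parameter vector has a preimage. In other words, **which networks can be the result of training on a given dataset?**

Here tanh and ReLU behave differently. Consider a neuron $a\,\mathrm{ReLU}(w)$ in a network trained on the single input $1$. A gradient step fixes the neuron if $w\le0$. Otherwise it sends $(a,w)$ to $(a+\rho w,\,w+\rho a)$, where $\rho$ is proportional to the derivative of the loss in the output. For $0<\rho<1$, nothing lands in the wedge $\{0<w\le\rho a\}$. All neurons share the same $\rho$, so a wide random network has a neuron in the wedge unless $\rho$ is tiny. But $\rho$ is tiny only if the data are already fitted.

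Our first result shows that smooth regression networks have no such obstruction, even though their gradients are not globally Lipschitz. The terms used below are defined in Section 2.

**Theorem 1 (The (S)GD map of a smooth network is surjective).**
*Consider a tame $C^1$ network with a linear read-out, the squared loss, and any inputs. There is a finite set $E\subset(0,\infty)$ such that, for all $\eta\notin E$, all labels and all batches, the (S)GD map is surjective.*

Our second result describes the range when the activation has a corner. Let $Z$ be the centered Gaussian process with kernel
$$K(x,x')=\mathbb E_{w\sim N(0,I)}[\sigma(w\cdot x)\sigma(w\cdot x')].$$
Let $f^*$ be the function of least norm $\|\cdot\|_K$ in the reproducing kernel Hilbert space of $K$ that satisfies $y_kf^*(x_k)\ge1$ for all $k$.

**Theorem 2 (Corners make reachable networks rare).**
*Consider a two-layer network of width $n$ with an admissible activation $\sigma$ and the logistic loss. Fix data with non-zero, pairwise non-parallel inputs, and a finite schedule that uses every data point. Let $\mathcal R$ be the reachable set, let $\xi$ be a standard Gaussian parameter vector, and let $n\to\infty$.*

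*(a) If $\sigma$ has no corner, then $\mathcal R$ is the whole parameter space for large $n$.*

*(b) If $\sigma$ has a corner, then, with the positive constants $\omega_k,\beta_k$ of (1),*
$$
\mathbb P(\xi\in\mathcal R)=(1+o(1))\,\mathbb E\exp\Big(-\sqrt n\sum_{k=1}^m\omega_k\beta_k\,e^{-y_kZ(x_k)}\Big)
=\exp\Big(-\big(\tfrac18+o(1)\big)\|f^*\|_K^2\log^2n\Big).
$$

*(c) If $\sigma$ has a corner, then for every input $x$, conditionally on $\xi\in\mathcal R$,*
$$\frac{2}{\log n}\,f_\xi(x)\to f^*(x)\quad\text{in probability}.$$

The schedule may consist of a single full-batch step of any fixed size.

### 1.1 Related Works

The forward implication has been studied extensively. Bolte, Le and Pauwels (2026) reduce the exceptional step-sizes to a finite set for definable $C^2$ losses, and Muşat and Boumal (2026) treat step-size schedules. These results show that preimages of small sets are small. They do not show that preimages exist.

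The closest general result on existence that we know is due to Lee et al. (2016): $G_\eta$ is a diffeomorphism when the Hessian is globally bounded by a constant below $1/\eta$. This generally fails for networks with hidden layers. We reuse their variational argument in Proposition 8. Liang and Montúfar (2025) study the inverse branches of the GD map for scalar factorization. Inverting or forging gradient steps also appears in work on auditing (Jia et al., 2021; Thudi et al., 2022).

Topological methods have been applied to neighboring questions. Jiang and Haghtalab (2025) prove surjectivity of network blocks as functions of their *input*. Yarotsky (2024) uses the Borsuk–Ulam theorem to find targets that gradient flow does not learn. Our Proposition 4 is in the spirit of the finiteness theorem for asymptotic critical values (Kurdyka, Orro and Simon, 2000), and Lemma 5 is a classical extension of Borsuk's theorem.

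Williams et al. (2019) observed that training points can attract or repel ReLU neurons under gradient flow. The wedge above is a discrete-time effect of this repulsion. The Gaussian process limit is due to Neal (1996). Random networks conditioned on *fitting* the data have been studied, for instance, by Chiang et al. (2023). In Theorem 2, fitting the data is a conclusion.

### 1.2 Organization of the Paper

Section 2 fixes the setting. Sections 3 and 4 treat smooth activations and activations with corners, respectively. Section 5 discusses consequences and limitations. Two technical lemmas are proved in Appendix A.

## 2 Setting

**Notation and Conventions.** Null sets refer to Lebesgue measure, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line. In Section 4 and Appendix A they do not depend on the width.

**Stochastic GD.** Given data $(x_k,y_k)_{k=1}^m$ and a batch $B$, put
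$$L_B(\theta)=\frac1{|B|}\sum_{k\in B}l(y_k,f_\theta(x_k)),\qquad G_{\eta,B}(\theta)=\theta-\eta\nabla L_B(\theta),\qquad\theta\in\mathbb R^N.$$
A *schedule* is a list of step-sizes and batches $(\eta_t,B_t)_{t=0}^{T-1}$.

**Definition 3 (Reachable parameters).** The *reachable set* $\mathcal R$ of a schedule is the image of $\mathbb R^N$ under $G_{\eta_{T-1},B_{T-1}}\circ\dots\circ G_{\eta_0,B_0}$.

**Tame Networks.** A network is *tame $C^1$* if each map $\theta\mapsto f_\theta(x_k)$ is $C^1$ and definable in one o-minimal expansion of the real field. This allows tanh, sigmoid, softplus, SiLU, GELU, softmax attention and regularized layer normalization (Wilkie, 1999). They may be combined with convolutions, residual connections and recurrence.

The network has a *linear read-out* if $\theta=(v,u)$ and $f_\theta(x)$ is linear in $v$ for fixed $u$. An output bias counts as part of $v$. The squared loss is $l(y,z)=\frac12|z-y|^2$.

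We use the following facts (van den Dries, 1998, Chapters 1, 3, 6 and 7).

- Sets described by first-order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of non-empty sets has a definable selection.
- The domain of a definable map has a finite decomposition into $C^1$ cells on which the map is $C^1$. The decomposition can be made compatible with finitely many given definable sets.

**Two-Layer Classifiers.** Here $x_k\in\mathbb R^d$, $y_k\in\{\pm1\}$, $l(y,z)=\log(1+e^{-yz})$, and
$$f_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^na_j\,\sigma(w_j\cdot x).$$
All *neurons* $(a_j,w_j)\in\mathbb R^{1+d}$ are trained. Hidden biases are covered by appending a $1$ to the inputs.

We call $\sigma$ *admissible* if finitely many breakpoints $\tau_l$ cut $\mathbb R$ into closed intervals on each of which $\sigma$ agrees with a *branch*. A branch is a $C^2$ function on $\mathbb R$ with bounded first and second derivatives. A breakpoint is a *corner* if $J_l=\sigma'(\tau_l+)-\sigma'(\tau_l-)\neq0$. ReLU, leaky ReLU, SELU and hard-tanh have corners, while tanh and GELU do not.

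At breakpoints we use the left derivative. The SGD maps are then locally Lipschitz on each of finitely many $\sigma$-compact pieces. Hence $\mathcal R$ is measurable, and another convention changes it only by a null set. The constants in Theorem 2 are
$$
\omega_{t,k}=\frac{\eta_t}{|B_t|}\mathbf 1[k\in B_t],\qquad \omega_k=\sum_t\omega_{t,k},\qquad
\beta_k=\frac{|x_k|}{2\pi}\sum_l|J_l|\,e^{-\tau_l^2/(2|x_k|^2)}.\tag{1}
$$

## 3 The Gradient Descent Map of a Smooth Network is Surjective

Fix a batch and stack the outputs into $F(\theta)\in\mathbb R^M$. After absorbing the batch size into $\eta$, write
$$L_y=\tfrac12|F-y|^2,\qquad G_{\eta,y}=\mathrm{id}-\eta\nabla L_y.$$
We first show that $G_{\eta,y}$ is proper, uniformly for bounded labels. We can then deform the labels to zero, where a symmetry forces the degree to be odd.

**Proposition 4 (The GD map is proper).** *Let $F$ be definable and $C^1$. There is a finite set $E$ such that, for $\eta\notin E$ and every $b>0$, the set*
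$$S(\eta,b)=\{\theta:\ |G_{\eta,y}(\theta)|\le b\text{ for some }|y|\le b\}$$
*is bounded.*

*Proof.* The set $E$ of step-sizes for which some $S(\eta,b)$ is unbounded is definable. Suppose it is infinite, so that it contains an interval.

For $\eta\in E$ and a sufficiently large integer $b$, the definable set $\{|\theta|:\theta\in S(\eta,b)\}$ contains $[b,\infty)$. Some integer $b$ works for uncountably many $\eta$, hence for a whole interval $I$. Choose definable functions $\theta(\eta,r)$ and $y(\eta,r)$ on $I\times[b,\infty)$ with
$$|\theta|=r,\qquad|y|\le b,\qquad|G_{\eta,y}(\theta)|\le b.$$

Take a cell decomposition on which these functions are $C^1$, and refine it according to the signs of their partial derivatives. One cell has the form $\{\eta\in I',\ r>\psi(\eta)\}$, with $I'$ an open interval and $\psi$ continuous. It contains a strip $[\eta_1,\eta_2]\times[r_0,\infty)$ with $\eta_1<\eta_2$ and $r_0\ge1$.

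On this strip, every coordinate of $\theta$ and $y$ is monotone in each variable. Therefore, along any axis-parallel segment of $[\eta_1,\eta_2]\times[r_0,r]$, the curve $\theta$ has length at most $2Nr$ and the curve $y$ has length at most $2Mb$.

Put $\Lambda(\eta,r)=L_{y(\eta,r)}(\theta(\eta,r))$. Since $\nabla L_y=(\theta-G_{\eta,y})/\eta$ and $\langle\theta,d\theta\rangle=r\,dr$, we have
$$
d\Lambda=\frac{r\,dr}{\eta}-\frac1\eta\langle G_{\eta,y},d\theta\rangle-\langle F-y,dy\rangle,\qquad |F-y|=\sqrt{2\Lambda}.
$$
Let $\Lambda^*(r)$ be the maximum of $\Lambda$ on $[\eta_1,\eta_2]\times[r_0,r]$. Integrating in $r$ gives, uniformly in $\eta$,
$$\Lambda(\eta,r)=\frac{r^2}{2\eta}+O\big(r+\sqrt{\Lambda^*(r)}\big).$$
It follows that $\Lambda^*(r)=O(r^2)$, and then that $\Lambda(\eta,r)=r^2/(2\eta)+O(r)$.

Integrating in $\eta$ at fixed $r$ gives instead $\Lambda(\eta_1,r)-\Lambda(\eta_2,r)=O(r)$. The two estimates contradict each other as $r\to\infty$. ∎

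**Lemma 5 (Symmetric maps have odd degree).** *Let $\iota(v,u)=(-v,u)$, and let $D$ be an open ball centered at $0$. Let $g:\overline D\to\mathbb R^N$ be continuous, with $g\circ\iota=\iota\circ g$, $g(0,u)=(0,u)$, and $g\ne0$ on $\partial D$. Then the Brouwer degree $\deg(g,D,0)$ is odd.*

*Proof.* Approximate $g$ uniformly by a polynomial map $g_1$, and let $g_2=\frac12(g_1+\iota g_1\iota)$. Then $g_2(0,u)=(0,k(u))$ with $k(u)$ uniformly close to $u$. For a matrix $A$ and a vector $e$, set
$$g_{A,e}(v,u)=g_2(v,u)+\big(Av,\ u-k(u)+|v|^2e\big).$$
This map commutes with $\iota$ and fixes every point $(0,u)$. For a close approximation and small $(A,e)$, it has the same degree as $g$.

When $v\ne0$, the map $(A,e)\mapsto g_{A,e}(v,u)$ is a submersion. By parametric transversality, all zeros with $v\neq0$ are non-degenerate for almost every $(A,e)$. The only zero with $v=0$ is the origin. The derivative there commutes with $\iota$, so it has the form $\mathrm{diag}(A_0+A,I)$, which is invertible for almost every $A$.

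For such $(A,e)$, the zeros in $D$ are the origin and finitely many pairs $\{\theta,\iota\theta\}$. Each zero contributes $\pm1$ to the degree. ∎

*Proof of Theorem 1.* There are finitely many batches, so it suffices to treat one. Let $\eta\notin E$, and fix labels $y$ and a target $\xi$. By Proposition 4, the maps
$$G_{\eta,sy}-s\xi,\qquad s\in[0,1],$$
have no zeros on the boundary of a sufficiently large ball $D$. Thus $\deg(G_{\eta,y}-\xi,D,0)=\deg(G_{\eta,0},D,0)$.

The read-out is linear, so $L_0\circ\iota=L_0$, and $G_{\eta,0}$ commutes with $\iota$. Every point $(0,u)$ minimizes $L_0$ and is therefore fixed by $G_{\eta,0}$. By Lemma 5 the degree is odd, so $\xi$ has a preimage. ∎

**Corollary 6 (Two-sided non-singularity).** *In Theorem 1, fix the labels and suppose the network is $C^2$. For all but finitely many $\eta$, a Borel set $A$ is null if and only if $G_{\eta,B}^{-1}(A)$ is null. For any schedule of such step-sizes and a Gaussian initialization, every iterate has a density that is positive almost everywhere.*

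*Proof.* Write $G=G_{\eta,B}$. The known direction is short in this setting. Each ordered eigenvalue of the Hessian is a definable function. The values whose level sets have interior form a countable definable set, hence a finite one, and all other level sets are null. So, for all but finitely many $\eta$, the map $G$ is a local diffeomorphism off a null set, and preimages of null sets are null.

Conversely, Theorem 1 gives $A=G(G^{-1}(A))$, and $C^1$ maps send null sets to null sets. The last claim follows by composition. ∎

**Example 7 (Three hypotheses that cannot be dropped).**

1. *Exceptional step-sizes.* For linear regression, $G_\eta$ is not surjective when $1/\eta$ is an eigenvalue of the Hessian.

2. *The squared loss.* Take $f=ve^u$ and $L=\log(1+e^{-f})$. With $q=1/(1+e^f)$, the step is $v'=v+\eta qe^u$ and $u'=u+\eta qve^u$. If $v'<-2/\eta$, then $v<-2/\eta$ and $q>\frac12$, so $u'<u-e^u\le-1$. A quadrant is missed for every $\eta$.

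3. *Differentiability.* Take $f=\sum_{j=1}^2a_j\mathrm{ReLU}(w_j)$ and $L=\frac12(f-1)^2$. Consider targets with $1<a_1'<2$, $-2<a_2'<-1$ and $0<w_j'<\varepsilon$. A preimage must satisfy $w_j>0$ and
$$(1-\rho^2)w_j=w_j'-\rho a_j',\qquad\rho=\eta(1-f).$$
An index with $\rho a_j'\le0$ gives $|\rho|<1$, and the other index then gives $|\rho|<\varepsilon$. Hence $w_j=O(\varepsilon)$, $a_j=O(1)$ and $\rho=\eta+O(\varepsilon)$, which is impossible for small $\varepsilon$. An open set is missed for every $\eta$.

For losses of slow growth, no symmetry is needed.

**Proposition 8 (Slowly growing losses).** *If $L$ is differentiable and $\limsup_{|\theta|\to\infty}L(\theta)/|\theta|^2<1/(2\eta)$, then $G_\eta$ is surjective.*

*Proof.* The function $\eta L(\theta)-\frac12|\theta-\xi|^2$ attains its maximum, and a maximizer satisfies $G_\eta(\theta)=\xi$. ∎

For our two-layer classifiers, $L_B(\theta)\le\log2+Cn^{-1/2}(n+|\theta|^2)$. This proves Theorem 2(a).

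## 4 Activations with Corners

From now on, $\sigma$ has a corner. Let $\gamma$ be the standard Gaussian measure on neurons $p=(a,w)$, and put $\phi_k(p)=a\,\sigma(w\cdot x_k)$.

**Decoupling the neurons.** For an array $\rho\in\mathbb R^{T\times m}$, a *$\rho$-chain ending at $p$* is a sequence $p_0,\dots,p_T=p$ with
$$p_{t+1}=p_t+\sum_k\rho_{t,k}\nabla\phi_k(p_t).$$
A sequence $\theta_0,\dots,\theta_T$ is an SGD trajectory exactly when all its neurons form $\rho$-chains for the array
$$
\rho_{t,k}=\frac{\omega_{t,k}\,y_k}{\sqrt n\,\big(1+\exp(y_kf_{\theta_t}(x_k))\big)}.\tag{2}
$$
This array satisfies $|\rho|\le C_0n^{-1/2}$, whatever the initialization. It is also *coherent*, meaning that $y_k\rho_{t,k}\ge0$ for all $t,k$.

Since $|\nabla\phi_k(p)|\le C(1+|p|)$, every chain with small $|\rho|$ satisfies
$$|p_t-p|\le C|\rho|(1+|p|).\tag{3}$$
Consequently, if the neurons of $\theta_0,\dots,\theta_T=\xi$ form $\rho$-chains and $|\xi|^2\le2(d+1)n$, then
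$$|f_{\theta_t}(x_k)-f_\xi(x_k)|\le C\sqrt n\,|\rho|.\tag{4}$$

The next lemma measures the set of neurons at which no chain ends. It allows $\rho$ to be perturbed, because the array (2) depends on the unknown trajectory.

**Lemma 9 (The gaps opened by training).** *Let $\rho$ be coherent, let $\delta=|\rho|>0$ be sufficiently small, and let $\sqrt\delta\le\varepsilon\le1$. Let $\mathcal B$ be the closed ball of radius $\varepsilon\delta$ around $\rho$. There are Borel sets $\Gamma^-\subset\Gamma^+\subset\mathbb R^{1+d}$ such that:*

1. *$\big|\gamma(\Gamma^\pm)-\sum_{t,k}\beta_k|\rho_{t,k}|\big|\le C\varepsilon\delta$;*
2. *for $\rho'\in\mathcal B$, no $\rho'$-chain ends in $\Gamma^-$;*
3. *for $p\notin\Gamma^+$, there are $\rho'$-chains ending at $p$ that depend continuously on $\rho'\in\mathcal B$.*

**Outputs of a random network.** The functions $w\mapsto\sigma(w\cdot x_k)$ are linearly independent. Indeed, the gradient of each one jumps across a hyperplane at whose generic points the others are differentiable.

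Fix the test input $x$ of part (c). If $\sigma(w\cdot x)$ is a linear combination of these functions, the same linear relation holds for the values of $f_\xi$ and of $f^*$. Part (c) at $x$ then follows from part (c) at the training inputs, and we put $m'=m$. Otherwise we put $m'=m+1$ and $x_{m+1}=x$.

In both cases, $\Sigma=(K(x_i,x_k))_{i,k\le m'}$ is positive definite. Write $F=(f_\xi(x_k))_{k\le m'}$, and identify $Z$ with the vector $(Z(x_k))_{k\le m'}\sim N(0,\Sigma)$.

**Lemma 10 (Avoiding a small set is independent of the outputs).** *Let $Q$ be a cube of side $h=\log^{-6}n$ with center $|z|\le\log^2n$. Let $\Gamma$ be a Borel set with $\gamma(\Gamma)\le2n^{-1}\log^4n$. Then, uniformly in $Q$ and $\Gamma$,*
$$\mathbb P(F\in Q,\ \text{no neuron of }\xi\text{ lies in }\Gamma)=(1+o(1))\,e^{-n\gamma(\Gamma)}\,\mathbb P(Z\in Q).$$

We will compare the outputs of reachable networks with the finite measure
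$$\nu_n(A)=\mathbb E\big[e^{-V(Z)}\mathbf 1_A(Z)\big],\qquad V(z)=\sqrt n\sum_{k\le m}\omega_k\beta_ke^{-y_kz_k}.$$

**Lemma 11 (The margin appears).** *Let $\ell=\frac12\log n$ and $u^*=(f^*(x_k))_{k\le m'}$. Then*
$$\log\nu_n(\mathbb R^{m'})=-\big(\tfrac12+o(1)\big)\ell^2\|f^*\|_K^2.$$
*Under the normalization of $\nu_n$, we have $z/\ell\to u^*$ in probability.*

*Proof.* Put $I(u)=u^\top\Sigma^{-1}u$. By the representer theorem, $u^*$ is the unique minimizer of $I$ subject to $y_ku_k\ge1$ for $k\le m$, and $I(u^*)=\|f^*\|_K^2$. On the unit ball around $\ell u^*$ we have $V\le C$. Hence
$$\nu_n(\mathbb R^{m'})\ge\exp\big(-\tfrac12\ell^2I(u^*)-C\ell\big).$$

For $\alpha,\varepsilon\ge0$, let $I_{\alpha,\varepsilon}$ be the minimum of $I$ subject to $|u-u^*|\ge\varepsilon$ and $y_ku_k\ge1-\alpha$ for $k\le m$. If some $y_ku_k<1-\alpha$, then $V(\ell u)\ge cn^{\alpha/2}$. The chi-squared tail bound therefore gives
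$$\nu_n\big(|z/\ell-u^*|\ge\varepsilon\big)\le\exp(-cn^{\alpha/2})+\exp\big(-\tfrac12\ell^2(I_{\alpha,\varepsilon}-o(1))\big).$$
By coercivity, $I_{\alpha,\varepsilon}\to I_{0,\varepsilon}$ as $\alpha\downarrow0$. This limit equals $I(u^*)$ for $\varepsilon=0$ and is strictly larger for $\varepsilon>0$. Both claims follow. ∎

*Proof of Theorem 2(b) and (c).*

**Step 1: reachable networks have small gradients.** Fix $\varepsilon_0$ so small that Lemma 9 with $\varepsilon=\varepsilon_0$ gives $\gamma(\Gamma^-)\ge c|\rho|$. The set of coherent arrays with
$$n^{-1}\log^3n\le|\rho|\le C_0n^{-1/2}$$
is covered by $O(\log n)$ balls with centers $\rho$ in this set and radii $\varepsilon_0|\rho|$. Let $\mathcal A$ be the event that each of the corresponding sets $\Gamma^-$ contains a neuron of $\xi$, and that $|\xi|^2\le2(d+1)n$. Then
$$\mathbb P(\mathcal A^c)\le e^{-c\log^3n}.$$

On $\mathcal A$, every trajectory ending at $\xi$ has $|\rho|<n^{-1}\log^3n$. Each data point occurs in some batch, so (2) and (4) give
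$$V(F)\le C\log^3n\qquad\text{on }\mathcal A\cap\{\xi\in\mathcal R\}.\tag{5}$$

**Step 2: on a small cube, reachability means avoiding the gaps.** Partition $\mathbb R^{m'}$ into cubes of side $h=\log^{-6}n$. Call a cube *good* if its center satisfies $|z|\le\log^2n$ and $V(z)\le\log^4n$. For a good cube $Q$, set
$$\bar\rho_{t,k}=n^{-1/2}\omega_{t,k}\,y_k\,e^{-y_kz_k}.$$
Then $n\sum_{t,k}\beta_k|\bar\rho_{t,k}|=V(z)$, so $|\bar\rho|\le Cn^{-1}\log^4n$. Apply Lemma 9 to $\bar\rho$ with $\varepsilon=\log^{-5}n$. This gives a ball $\mathcal B_Q$ and sets $\Gamma_Q^\pm$ with $n\gamma(\Gamma_Q^\pm)=V(z)+o(1)$, uniformly in $Q$.

Suppose that $\mathcal A$ holds and $F\in Q$. Let the neurons of $\theta_0,\dots,\theta_T=\xi$ form $\rho'$-chains for some $|\rho'|\le n^{-1}\log^5n$. By (4), $f_{\theta_t}(x_k)=z_k+O(h)$. Also $e^{-y_kz_k}\le Cn^{-1/2}\log^4n$. Hence the right side of (2) equals $\bar\rho_{t,k}(1+O(h))$, and so this array lies in $\mathcal B_Q$. We use this observation twice.

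First, suppose $\xi\in\mathcal R$. By Step 1, the observation applies to any trajectory ending at $\xi$. Its array lies in $\mathcal B_Q$, so no neuron of $\xi$ lies in $\Gamma_Q^-$.

Second, suppose no neuron of $\xi$ lies in $\Gamma_Q^+$. Lemma 9 provides sequences $\theta_t(\rho')$ ending at $\xi$ and continuous in $\rho'\in\mathcal B_Q$. Substituting them into the right side of (2) defines a continuous map from $\mathcal B_Q$ to itself. By Brouwer's theorem it has a fixed point, which yields an SGD trajectory. Thus $\xi\in\mathcal R$.

**Step 3: summing over cubes.** Let $\mu_n(A)=\mathbb P(F\in A,\ \xi\in\mathcal R)$. On a good cube, $V$ varies by $O(h\log^4n)=o(1)$. Step 2 and Lemma 10 therefore give, uniformly over good cubes,
$$|\mu_n(Q)-\nu_n(Q)|\le o(1)\,\nu_n(Q)+\mathbb P(\mathcal A^c,\ F\in Q).$$

On every other cube, either $V\ge\frac12\log^4n$ throughout or the norm is at least $\frac12\log^2n$ throughout. The union of these cubes has $\nu_n$-mass at most $e^{-c\log^4n}$. By (5), its $\mu_n$-mass is at most
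$$\mathbb P(\mathcal A^c)+\mathbb P\big(|F|\ge\tfrac12\log^2n\big)\le e^{-c\log^3n}.$$
Here we used Bernstein's inequality for the centered, sub-exponential variables $\phi_k(p)$.

Lemma 11 gives $\nu_n(\mathbb R^{m'})\ge e^{-C\log^2n}$, which dominates all these errors. Hence
$$\sum_Q|\mu_n(Q)-\nu_n(Q)|=o\big(\nu_n(\mathbb R^{m'})\big).\tag{6}$$
Together with Lemma 11, this proves (b) and (c). ∎

## 5 Discussion

Forward non-singularity holds for smooth activations and ReLU alike, whereas its converse separates them.

**What the final weights reveal.** Under the hypotheses of Theorem 1, every weight vector is the exact result of training on any prescribed dataset, for any number of steps, from some initialization. That initialization may be very atypical. Still, the weights alone never rule a dataset out. For the ReLU classifiers of Theorem 2, membership in $\mathcal R$ is a test that every network trained with the schedule passes, whatever its initialization. An untrained Gaussian network passes with probability $n^{-\Theta(\log n)}$.

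**Reachability as a likelihood.** Equation (6) gives more than the limit in Theorem 2(c). At resolution $\log^{-6}n$, conditioning on $\mathcal R$ produces the Gaussian process posterior for a weighted exponential loss at inverse temperature $\sqrt n$. For ReLU and $T$ full-batch steps, the weight of the $k$-th point is $T\eta|x_k|/(2\pi m)$.

**Conditioning versus training.** Theorem 2 does not say that one step fits the data. By the estimate behind (4), a fixed number of steps from a Gaussian initialization leaves the outputs of order one. The networks obtained in this way lie in $\mathcal R$, but form a negligible part of it for the Gaussian measure.

**Different architectures and losses.** Theorem 1 does not cover non-definable activations such as the sine. Theorem 2 uses that a logistic step moves each neuron by a small relative amount everywhere in parameter space. For deeper ReLU networks, or for the squared loss, preimages may lie far away. Apart from Example 7, we have not determined the range in those cases.

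## Appendix A: Proofs of the Technical Lemmas

### Proof of Lemma 9

Call the hyperplanes $\{(a,w):w\cdot x_k=\tau_l\}$ *walls*. Put $R=\log(1/\delta)$, and let $U_p$ be the closed ball of radius $\delta R^2$ around $p$. Call $p$ *bad* if $|p|>R$ or if $U_p$ meets two walls.

Any two walls are disjoint or transversal, because the inputs are pairwise non-parallel. So the bad set has Gaussian measure $O(\delta^2R^4)=O(\varepsilon\delta)$. If $p$ is not bad and $\rho'\in\mathcal B$, then by (3) every $\rho'$-chain ending at $p$ stays in $U_p$.

**A one-dimensional model.** Fix a wall $(k,l)$. Describe $p$ by its orthogonal projection $\bar p=(a,\bar w)$ onto the wall and by $\zeta=w\cdot x_k-\tau_l$. Recalling that $\sigma'$ is the left derivative, define
$$b_t=a\sum_i\rho_{t,i}\,\sigma'(\bar w\cdot x_i)\,x_i\cdot x_k,\qquad c_t=a\,\rho_{t,k}\,J_l\,|x_k|^2,$$
$$\psi_t(r)=r+b_t+c_t\mathbf 1[r>0].$$
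These depend on $p$ only through $\bar p$. Let $\Gamma_{k,l}$ be the set of $p$ for which $\zeta\notin\psi_{T-1}\circ\dots\circ\psi_0(\mathbb R)$.

By coherence, every non-zero $c_t$ has the sign of $ay_kJ_l$.

- If $ay_kJ_l\le0$, each $\psi_t$ is surjective, and so is the composition.
- If $ay_kJ_l>0$, each $\psi_t$ is injective, preserves length, and omits $(b_t,b_t+c_t]$. The composition then omits a set of length $\sum_tc_t$, contained in $\{|\zeta|\le C\delta|a|\}$.

Under $\gamma$, the variable $\zeta$ is independent of $\bar p$. Its density is Lipschitz and equals $e^{-\tau_l^2/(2|x_k|^2)}/(\sqrt{2\pi}\,|x_k|)$ at $0$. Since $\mathbb E\max(a,0)=1/\sqrt{2\pi}$, we obtain
$$\gamma(\Gamma_{k,l})=\frac{|x_k|\,|J_l|}{2\pi}\,e^{-\tau_l^2/(2|x_k|^2)}\sum_t|\rho_{t,k}|+O(\delta^2).$$

If $p\in\Gamma_{k,l}$ is not bad, then $U_p$ meets the wall $(k,l)$. Distinct sets $\Gamma_{k,l}$ therefore overlap only in bad points. Their union $\Gamma$ has measure $\sum_{t,k}\beta_k|\rho_{t,k}|+O(\varepsilon\delta)$.

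**Comparison with true chains.** For a word $s\in\{0,1\}^T$, put
$$\zeta_t(s)=\zeta-\sum_{t'=t}^{T-1}(b_{t'}+c_{t'}s_{t'}).$$
Call $s$ *consistent* if $s_t=\mathbf 1[\zeta_t(s)>0]$ for all $t<T$. By definition, $p\notin\Gamma_{k,l}$ exactly when a consistent word exists.

Suppose $p$ is not bad and $U_p$ meets the wall $(k,l)$. Consider a $\rho'$-chain $p_t=(a_t,w_t)$ ending at $p$, and let $s_t=\mathbf 1[w_t\cdot x_k>\tau_l]$. We have
$$(w_{t+1}-w_t)\cdot x_k=a_t\sum_i\rho'_{t,i}\,\sigma'(w_t\cdot x_i)\,x_i\cdot x_k.$$
No other wall meets $U_p$, and the branches have bounded second derivatives. So the right side differs from $b_t+c_ts_t$ by at most $C(\varepsilon\delta|a|+\delta^2R^3)$. Summing over the steps gives, for a constant $C_1$,
$$|w_t\cdot x_k-\tau_l-\zeta_t(s)|\le C_1\varepsilon\delta(1+|a|).\tag{7}$$

Call $p$ *ambiguous* if $|\zeta_t(s)|\le C_1\varepsilon\delta(1+|a|)$ for some wall, some word and some $t<T$. Integrating first in $\zeta$ shows that the ambiguous set has measure $O(\varepsilon\delta)$. Let $X$ be the set of bad or ambiguous points, and define
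$$\Gamma^-=\Gamma\setminus X,\qquad\Gamma^+=\Gamma\cup X.$$
Property 1 holds. If a chain ended at a point of $\Gamma_{k,l}\setminus X$, then (7) would make its word consistent, which is impossible. This proves property 2.

**Constructing chains.** Let $p\notin\Gamma^+$. If $U_p$ meets a wall, choose a consistent word $s$ for that wall. At step $t$, replace $\sigma$ in each $\phi_i$ by a fixed branch. For the input belonging to the wall, use the branch prescribed by $s_t$. For every other input, use the branch that is valid on $U_p$.

The modified step has the form $q\mapsto q+g_t(q)$. On the unit ball around $p$, both $|g_t|$ and its Lipschitz constant are $O(\delta R)$. The contraction principle lets us solve backwards from $p_T=p$, continuously in $\rho'$, and the resulting points lie in $U_p$.

If $U_p$ meets no wall, this sequence is a true chain. Otherwise, the derivation of (7) applies to it with the word $s$. Since $s$ is consistent and $p$ is not ambiguous, each $p_t$ with $t<T$ lies strictly on the side prescribed by $s_t$. The sequence is again a true chain, which proves property 3. ∎

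### Proof of Lemma 10

We use Cramér's exponential tilting and the multivariate Berry–Esseen theorem (Bentkus, 2003). The latter states that, for i.i.d. centered vectors $Y_j\in\mathbb R^{m'}$ with identity covariance, the law of $n^{-1/2}\sum_jY_j$ differs from the standard Gaussian law by at most $C(m')\,\mathbb E|Y_1|^3/\sqrt n$ on every convex set. Below, $\tilde O$ hides powers of $\log n$.

The vector $F$ is $n^{-1/2}$ times a sum of $n$ independent copies of $Y=(\phi_k(p))_{k\le m'}$, where $p\sim\gamma$. The vector $Y$ is centered with covariance $\Sigma$, and $\mathbb Ee^{c|Y|}<\infty$ for some $c>0$.

Put $\lambda=\Sigma^{-1}z/\sqrt n=\tilde O(n^{-1/2})$. Hölder's inequality gives
$$\mathbb E\big[|Y|^je^{|\lambda||Y|}\mathbf 1_\Gamma\big]\le C\gamma(\Gamma)^{3/4}=\tilde O(n^{-3/4}),\qquad j=1,2.$$
A Taylor expansion then yields
$$H:=\mathbb E\big[e^{\lambda\cdot Y}\mathbf 1_{\Gamma^c}\big]=1+\tfrac12\lambda^\top\Sigma\lambda-\gamma(\Gamma)+\tilde O(n^{-5/4}),$$
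and therefore
$$H^n=\exp\big(\tfrac12z^\top\Sigma^{-1}z-n\gamma(\Gamma)+o(1)\big).$$

Let $\tilde{\mathbb P}$ be the law under which the neurons are independent with density $H^{-1}e^{\lambda\cdot Y}\mathbf 1_{\Gamma^c}$ relative to $\gamma$. Under this law, $Y$ has mean $\Sigma\lambda+\tilde O(n^{-3/4})$, covariance $\Sigma+o(1)$, and bounded third moment. In particular, $F$ has mean $z+o(1)$.

Let $\varphi_\Sigma$ be the density of $Z$. Since $n^{-1/2}=o(h^{m'})$, the Berry–Esseen theorem gives
$$\tilde{\mathbb P}(F\in Q)=(1+o(1))\,h^{m'}\varphi_\Sigma(0).$$
On $\{F\in Q\}$ we have $\sqrt n\,\lambda\cdot F=z^\top\Sigma^{-1}z+o(1)$, because $h|z|\to0$. The probability in the lemma therefore equals
$$H^n\,\tilde{\mathbb E}\big[e^{-\sqrt n\lambda\cdot F}\mathbf 1_Q(F)\big]=(1+o(1))\,e^{-n\gamma(\Gamma)}\,h^{m'}\varphi_\Sigma(z).$$
Finally, $h^{m'}\varphi_\Sigma(z)=(1+o(1))\,\mathbb P(Z\in Q)$. All estimates are uniform in $Q$ and $\Gamma$. ∎
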